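\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}
\begin{frontmatter}
\title{The critical gradient exponent for the controllability of some semilinear parabolic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fern\'andez used the Cole-Hopf transformation to control the heat equation with a term $\phi(y)|\nabla y|^2$. We consider $\phi(y)|\nabla y|^p$ with $p>1$, where $\phi\not\equiv0$ is locally Lipschitz and $O(|y|^{-k})$ for some $k>1$. If the control region is not dense, the equation is approximately controllable at every time if and only if $p\le2$. The same holds for null controllability when $y\phi(y)$ is positive somewhere. The positive part needs no algebraic structure. It covers locally Lipschitz terms of size $\psi(|y|)|\nabla y|^2/\log^\gamma(e+|\nabla y|)$, with $\gamma>1/2$ and $\psi$ nonincreasing and integrable, and it extends to approximate controllability by initial controls.
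\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns the growth in $\nabla y$ that is compatible with the global controllability of the problem
\begin{equation}
\left\{
\begin{array}{rcll}
y_t-\Delta y&=&f(x,t,y,\nabla y)+u\chi_\omega&\mbox{in } Q_T=\Omega\times(0,T),\\
y&=&0&\mbox{on }\Sigma_T=\Gamma\times(0,T),\\
y(\cdot,0)&=&y_0&\mbox{in }\Omega.
\end{array}\right.\label{E1}
\end{equation}
Here $\Omega\subset\R^n$ is a bounded domain whose boundary $\Gamma$ is $C^2$, and the control $u$ acts on a nonempty open set $\omega\subset\Omega$.

We call (\ref{E1}) approximately controllable at time $T$ if, for every $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$, the states $y(\cdot,T)$ reached with controls $u\in L^\infty(\omega\times(0,T))$ are dense in $L^2(\Omega)$. We call it null controllable at time $T$ if, for every such $y_0$, zero is one of these states. No smallness is imposed on the data.

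The results closest to ours are the following.
\begin{itemize}
\item For globally Lipschitz $f(y,\nabla y)$ with $f(0,0)=0$, both properties hold at every time \cite{FZ,IY}. By \cite{DFGZ}, this remains true for growth slower than
\begin{equation}
|y|\log^{3/2}(1+|y|+|\nabla y|)+|\nabla y|\log^{1/2}(1+|y|+|\nabla y|).\label{E2}
\end{equation}
\item For $f=Ky\log^p(2+|y|)$, with no gradient term, null controllability at every time has recently been proved for $1<p<2$ in \cite{LB} and for $p=2$ in \cite{CEM}.
\item For $f=|\nabla y|^p$ with $p>1$, null controllability requires a waiting time that depends on $y_0$ \cite{PZ}.
\item For $f=\phi(y)|\nabla y|^2$, Fern\'andez \cite[Theorem 1]{F} proved both properties at every time, provided that
\begin{equation}
\phi\mbox{ is continuous and }\inf_{r\in\R}\int_0^r\phi(s)\,ds>-\infty.\label{H}
\end{equation}
\end{itemize}

The last result goes far beyond (\ref{E2}), but its proof is an exact linearization, which is lost when the exponent $2$ is changed. It is therefore natural to ask whether it is an isolated phenomenon, and whether faster growth is possible.

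Both answers are negative when the coefficient decays. Our main result, Theorem \ref{T1}, gives controllability at every time for all locally Lipschitz nonlinearities of size
\[
\psi(|y|)\,\frac{|\nabla y|^2}{\log^\gamma(e+|\nabla y|)},\qquad \gamma>\frac12,\quad \psi\mbox{ nonincreasing and integrable}.
\]
To our knowledge, it is the first such result that allows a power of $|\nabla y|$ larger than one under a size condition alone. Theorem \ref{T2} shows that growth like $|\nabla y|^2\log^\delta|\nabla y|$ with $\delta>1$, on any interval of values of $y$, destroys approximate controllability in small time. It also shows that the power of decay in $y$ cannot be improved. For example, let $\omega$ be not dense and
\begin{equation}
f=(1+y^2)^{-k/2}|\nabla y|^p,\qquad p>1,\quad k\ge0.\label{model}
\end{equation}
Then both properties hold at every time if $p\le2$ and $k>p-1$, and both fail at every time if $p>2$ or $k<p-1$. Theorem \ref{T3} is the analogue of Theorem \ref{T1} for initial controls.

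Several ideas are borrowed. As in \cite{ELM,LB}, we treat the nonlinearity as a source in a weighted space. From \cite{LB} we also take the use of the Carleman weight as a prediction of the size of the state. Adapting the convexity of a weight to a perturbation is a known device in unique continuation, see \cite{KT}. The new observation is that the gradient term is dangerous only where the predicted size is neither very large nor very small. This region is a thin layer, and there the weight can be made so convex that the Carleman inequality loses only a logarithm instead of half a derivative.

\section{Internal distributed control}

We write $P=\partial_t-\Delta$ and $f[y]=f(x,t,y,\nabla y)$. The space $W^{2,1}_d$ consists of the functions with $y,\nabla y,D^2y,y_t\in L^d$. As in \cite{F}, we put
\[
W^{1,1}_{2,0}(Q_T)=\{y\in L^2(0,T;H^1_0(\Omega)):y_t\in L^2(Q_T)\},\qquad W^{2,1}_{2,0}=W^{1,1}_{2,0}\cap W^{2,1}_2.
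\]
A solution of (\ref{E1}) is a function $y\in W^{1,1}_{2,0}(Q_T)\cap L^\infty(Q_T)$ with $f[y]\in L^1(Q_T)$ that satisfies the equation in distributions and takes the value $y_0$ at $t=0$. Our hypothesis is the following.

\begin{itemize}
\item[{\bf (G)}] The function $f(x,t,r,\xi)$ is measurable in $(x,t)\in\Omega\times\R$, and Lipschitz in $(r,\xi)$ on bounded sets, uniformly in $(x,t)$. There are $K>0$, $\gamma>1/2$ and a continuous, nonincreasing, integrable function $\psi:[0,\infty)\to[0,\infty)$ such that
\[
|f(x,t,r,\xi)|\le K(1+|r|+|\xi|)+\psi(|r|)G(\xi),\qquad G(\xi)=\frac{|\xi|^2}{\log^\gamma(e+|\xi|)}.
\]
\end{itemize}

We may and do assume $\gamma\le1$. If $Y$ and $\nabla Y$ are bounded, the function
\begin{equation}
F(x,t,r,\xi)=f(x,t,Y+r,\nabla Y+\xi)-f[Y]\label{shift}
\end{equation}
satisfies
\begin{equation}
|F(x,t,r,\xi)|\le K(|r|+|\xi|)+\psi(|r|)G(\xi),\label{G0}
\end{equation}
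after enlarging $K$ and replacing $\psi(r)$ by $C\psi((r-\|Y\|_\infty)^+)$. For $|r|+|\xi|\le1$ this is the Lipschitz condition. Otherwise it follows from $G(\xi+\nabla Y)\le C(1+G(\xi))$.

The first lemma is classical (compare \cite{AC,LSU}). We include a proof because the uniformity of the constants matters.

\begin{lemma}\label{L1}
(a) Let $U\subset\R^{n+1}$ be open and $0\le\zeta\in C_c^\infty(U)$. Let $w$ be a weak solution of the heat equation with bounded right-hand side in $U\cap(\Omega\times\R)$, vanishing on $U\cap(\Gamma\times\R)$. If $|w|\le M$ and $|Pw|\le M(1+G(\nabla w))$, then the norm of $\zeta^2w$ in $W^{2,1}_{n+3}$ is bounded in terms of $M,\zeta,\gamma,\Omega$ only.

(b) Assume {\bf (G)}. For $t_0\in[0,T)$ and $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$, the problem $Py=f[y]$, $y(\cdot,t_0)=y_0$ has a solution in $\Omega\times(t_0,T+3)$ whose norm in $W^{2,1}_{2,0}\cap L^\infty$ is bounded independently of $t_0$. Its gradient is bounded on $\Omega\times I'$ for every compact $I'\subset(t_0,T+3)$.
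\end{lemma}

\begin{proof}
(a) Put $d=n+3$ and $X=\|\zeta^2|\nabla w|^2\|_{L^d}$. By the linear theory \cite[Chapter IV]{LSU}, $w$ is locally in $W^{2,1}_d$ up to $\Gamma$, so $X<\infty$. Integration by parts gives
\[
X^d=-\iint w\,{\rm div}\big(\zeta^{2d}|\nabla w|^{2d-2}\nabla w\big)\le CX^{d-1}\big(\|\zeta^2D^2w\|_{L^d}+X^{1/2}\big).
\]
Hence $X\le C(1+\|\zeta^2w\|_{W^{2,1}_d})$. On the other hand $G(\xi)=o(|\xi|^2)$ at infinity, so for every $\epsilon>0$
\[
\|\zeta^2w\|_{W^{2,1}_d}\le C\|P(\zeta^2w)\|_{L^d}\le\epsilon X+C_\epsilon.
\]
A small $\epsilon$ gives the result.

(b) Let $f_N$ be the truncation of $f$ at the levels $\pm N$. Schauder's theorem gives a solution $y_N$ of the truncated problem. We have $|f_N|\le K(1+|r|)+C_N|\xi|$, so the maximum principle bounds $\|y_N\|_\infty$ independently of $N$. The argument of (a) with $d=2$ and $\zeta=1$, which now involves $\|y_0\|_{H^1_0}$, bounds $y_N$ in $W^{2,1}_{2,0}$. Along a subsequence, $y_N$ and $\nabla y_N$ converge almost everywhere, and the limit is a solution. The gradient bound follows from (a) applied to $y_N$.
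\end{proof}

The Cole-Hopf transformation does not linearize our equation, but it still produces a linear inequality. This use of it goes back to \cite{BMP}. For a cylinder $\cC=B(x_0,\rho)\times(t_0-\rho^2,t_0+\rho^2)$, let $\lambda\cC$ be the cylinder with the same centre and radius $\lambda\rho$. Functions on $\Omega$ are extended by zero, and $\av{v}{\cC}$ denotes the mean value of $|v|$ on $\cC$.

\begin{lemma}\label{L2}
Let $\rho\le1$ and let $w\in W^{2,1}_{2,0}(\Omega\times(t_0-9\rho^2,t_0+9\rho^2))$ satisfy
\[
|Pw|\le K(|w|+|\nabla w|)+\psi(|w|)|\nabla w|^2+M\quad\mbox{in }3\cC\cap(\Omega\times\R).
\]
Put $A=\av{w}{3\cC}+\rho^2M$. Then, with $C=C(n,K,\psi)$,
\begin{equation}
\sup_{\cC}|w|+\rho\av{\nabla w}{\cC}\le CA,\qquad
\rho^2\av{\psi(|w|)|\nabla w|^2}{\cC}\le C\min(A,A^2).\label{loc}
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(r)=\int_0^r\exp(2\int_0^v\psi)\,dv$ and $Z=\varphi(|w|)$. Then $1\le\varphi'\le C$ and $\varphi''=2\psi\varphi'$. Multiply $Pw$ by $\varphi'(|w|)\max(-1,\min(1,w/\epsilon))$, which vanishes on $\Gamma$, and by a nonnegative test function in $3\cC$. Integrating by parts and letting $\epsilon\to0$, we find
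\begin{equation}
PZ+\psi(|w|)|\nabla w|^2\le C(Z+|\nabla Z|+M)\quad\mbox{weakly in }3\cC.\label{sub}
\end{equation}
The local maximum principle with exponent one and Caccioppoli's inequality for nonnegative subsolutions \cite[Chapter VI]{Li} give
\[
\sup_{2\cC}Z\le C\big(\av{Z}{3\cC}+\rho^2M\big)\le CA,\qquad \rho^2\av{|\nabla Z|^2}{\frac32\cC}\le CA^2.
\]
This proves the first inequality in (\ref{loc}), and the bound by $A^2$ in the second. For the bound by $A$, test (\ref{sub}) with a cut-off function equal to one on $\cC$ and supported in $\frac32\cC$, and move $P$ onto the cut-off.
\end{proof}

We now introduce the weights. Let $s$ be a large parameter and $\ell=(n+5)\log s$. From here on, the constants $c,C>0$ do not depend on $s$. Define $h:\R\to\R$ by
\[
h''(\sigma)=\frac{c_\gamma}{\ell}\Big(1+\frac{\sigma^2}{\ell^2}\Big)^{-\gamma},\qquad h'(-\infty)=1,\qquad h(0)=0,
\]
where $c_\gamma$ is chosen so that $\int_\R h''=1$. This is possible because $\gamma>1/2$. We have
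\begin{equation}
1\le h'\le2,\qquad |h'''|+|h''''|\le C\ell^{-1}h''.\label{h}
\end{equation}
In particular $h(\sigma)\ge\sigma$ for $\sigma\ge0$, and $h(\sigma)\le\sigma$ for $\sigma\le0$.

Fix a bounded open interval $I$, an interval $J\subset I$, and concentric open balls $\omega_0\Subset\omega_1\Subset\Omega$. We also allow $\omega_0=\omega_1=\emptyset$. Given smooth functions $\mu:I\to[s,\infty)$ and $\sigma:\R^n\times I\to\R$ depending on $s$, put
\[
W=h(\sigma),\qquad m=\big(h''(\sigma)+\ell\mu^{-2}\big)^{1/2}.
\]
One should think of $e^W$ as the size of the state, and of $\mu$ as its frequency. We call $(\mu,\sigma)$ \emph{admissible} if the next two conditions hold for all large $s$.
\begin{itemize}
\item[(W1)] $|\mu'|\le\mu^2$, $|\nabla\sigma|\le C\mu$ and $|\sigma_t|\le C\mu^2$. Moreover, $\mu(t)\,{\rm dist}(t,\partial I)\ge1$ on $J$, and $\sigma\le-\mu/2$ wherever $\mu>s^2$.
\item[(W2)] Every $q\in C_c^\infty(I;H^2(\Omega)\cap H_0^1(\Omega))$ satisfies
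\[
\iint_{\Omega\times I}m^2\mu^4e^{2W}q^2\le C\iint_{\Omega\times I}e^{2W}|q_t+\Delta q|^2+C\iint_{\omega_0\times I}\mu^4e^{2W}q^2.
\]
\end{itemize}
The usual Carleman inequality has $\mu^3$ in place of $m^2\mu^4$. In the layer $|\sigma|\le\ell$, our factor is of order $\mu^4/\log s$.

Let $\omega_0\ne\emptyset$. By \cite[Chapter I, Lemma 1.1]{FI}, there is a function in $C^2(\overline\Omega)$ that is positive in $\Omega$, zero on $\Gamma$, and has no critical point in $\overline\Omega\setminus\omega_0$. Approximating it in $C^1$, we get $\eta\in C_c^\infty(\R^n)$ with $\nabla\eta\ne0$ on $\overline\Omega\setminus\omega_0$ and $\partial_\nu\eta<0$ on $\Gamma$. Put
\[
\beta=e^{\lambda\eta},\qquad a=\lambda\beta\|D^2\eta\|_\infty,\qquad\alpha=1+\max\beta-\beta.
\]
Since $D^2\beta=\lambda^2\beta\,\nabla\eta\otimes\nabla\eta+\lambda\beta D^2\eta$, we can fix $\lambda$ so large that
\begin{equation}
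D^2\beta\ge-a\,{\rm Id}\ \mbox{ in }\overline\Omega,\qquad D^2\beta(\nabla\beta,\nabla\beta)-a|\nabla\beta|^2>0\ \mbox{ in }\overline\Omega\setminus\omega_0.\label{beta}
\end{equation}

\begin{lemma}\label{L3}
Let $I=J=(t_0,T)$ have length at most one, and let $B>0$. Then the following pair is admissible:
\[
\mu(t)=\frac{s}{(t-t_0)(T-t)},\qquad\sigma(x,t)=Bs-\mu(t)\alpha(x).
\]
\end{lemma}

\begin{proof}
We have $|\mu'|\le\mu^2/s$, $|\mu''|\le C\mu^3/s^2$ and $\sigma\le Bs-\mu$, and (W1) follows. For (W2), put $v=e^Wq$ and $V=|\nabla W|^2-W_t$. Then $e^W(q_t+\Delta q)=L_1v+L_2v$, where
\[
L_1v=\Delta v+Vv,\qquad L_2v=v_t-2\nabla W\cdot\nabla v-(\Delta W)v.
\]
Integration by parts gives, for the scalar product of $L^2(\Omega\times I)$,
\begin{equation}
(L_1v,L_2v)=\iint\big(2D^2W(\nabla v,\nabla v)+E_0v^2\big)-\iint_{\Gamma\times I}\partial_\nu W\,|\partial_\nu v|^2,\label{id}
\end{equation}
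\[
E_0=2D^2W(\nabla W,\nabla W)-2\nabla W\cdot\nabla W_t+\tfrac12W_{tt}-\tfrac12\Delta^2W.
\]
Here $\nabla W=h'\mu\nabla\beta$, so $\partial_\nu W\le0$. With $\kappa=2h'\mu a$, we also have
\[
2D^2W=2h'\mu D^2\beta+2h''\mu^2\,\nabla\beta\otimes\nabla\beta\ge-\kappa\,{\rm Id},
\]
\[
-\iint\kappa|\nabla v|^2=(L_1v,\kappa v)-\iint\big(\kappa V+\tfrac12\Delta\kappa\big)v^2.
\]
Since $\frac12\|L_1v\|^2+(L_1v,\kappa v)\ge-\frac12\|\kappa v\|^2$, it follows that
\[
\tfrac12\|L_1v+L_2v\|^2\ge\iint Ev^2,\qquad E=E_0-\kappa V-\tfrac12\Delta\kappa-\tfrac12\kappa^2.
\]
Expanding the derivatives of $W$, we obtain
\[
E=2h'^3\mu^3\big(D^2\beta(\nabla\beta,\nabla\beta)-a|\nabla\beta|^2\big)+\tfrac12h''\big(2h'\mu^2|\nabla\beta|^2-\sigma_t\big)^2+E_1,
\]
\[
E_1=-2h'^2\mu\mu'|\nabla\beta|^2+\tfrac12h'\sigma_{tt}+\kappa W_t-\tfrac12\big(\Delta^2W+\Delta\kappa+\kappa^2\big).
\]
Now $|\sigma_t|\le C\mu^2/s$, and (\ref{h}) gives $|E_1|\le C(\mu^3/s+h''\mu^4/\ell)$. For large $s$, (\ref{beta}) therefore yields $E\ge c(\mu^3+h''\mu^4)\ge cm^2\mu^4$ outside $\omega_0$. In $\omega_0$ we have $E\ge-C\mu^4$ and $m\le C$. This proves (W2).
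\end{proof}

The next proposition is the core of the paper.

\begin{proposition}\label{P1}
Let $(\mu,\sigma)$ be admissible, and let $K,\psi,\gamma,M$ be given. There are $s_0$ and $C$ such that the following holds for $s\ge s_0$. Let $F$ be a bounded Carath\'eodory function satisfying (\ref{G0}). Let $|g|\le M$, with $g=0$ where $\sigma<0$. Assume that $F$ and $g$ vanish for $x\in\omega_1$, and for $t$ outside a compact interval $J'\subset J$. Then there is a function $w$, which belongs to $W^{2,1}_{2,0}(\Omega\times I')$ for all $I'\Subset I$, such that
\begin{equation}
Pw=F[w]+g\quad\mbox{and}\quad|w|\le C\mu^{1+n/2}e^W\qquad\mbox{in }(\Omega\setminus\omega_1)\times J.\label{concl}
\end{equation}
The constants $s_0$ and $C$ depend neither on $J'$ nor on $\sup|F|$.
\end{proposition}

\begin{proof}
\emph{Step 1: a covering.} By Vitali's lemma in the parabolic metric, we can cover $\overline\Omega\times J$ by cylinders $\cC_j$, with centres $(x_j,t_j)\in\overline\Omega\times J$ and radii $\rho_j=1/\mu(t_j)\le1/s$, so that the $\frac15\cC_j$ are disjoint. Let $\mu_j,\sigma_j,W_j,m_j$ be the values at the centres.

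For large $s$, (W1) and (\ref{h}) have the following consequences. The closure of $3\cC_j$ lies in $\R^n\times I$. On $3\cC_j$, the oscillation of $\sigma$ is at most $C$, and $\mu,m,e^W$ are comparable to $\mu_j,m_j,e^{W_j}$. Each $3\cC_j$ meets at most $C$ of the $3\cC_i$, and $\sum_j|\cC_j|\le C$. Finally, only finitely many $\cC_j$ meet $\Omega\times J'$. Thus
\[
\|b\|_*^2=\sum_j|\cC_j|\Big(\frac{\rho_j^2\av{b}{\cC_j}}{m_je^{W_j}}\Big)^2
\]
defines a continuous norm on $L^2(\Omega\times J')$, whose elements we extend by zero.

\emph{Step 2: the linear problem.} We construct a linear map $\mathcal R$, bounded from $L^2(\Omega\times J')$ to each $W^{2,1}_{2,0}(\Omega\times I')$, such that $w=\mathcal Rb$ satisfies
\begin{equation}
Pw=b\ \mbox{ in }(\Omega\setminus\omega_0)\times I,\qquad\sum_j|\cC_j|\,e^{-2W_j}\av{w}{3\cC_j}^2\le C\|b\|_*^2.\label{lin}
\end{equation}
The norm $\|b\|_*$ controls only local $L^1$ norms, so we first replace $b$ by a better source.

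Write $b=\sum b_j$, where $b_j$ is the restriction of $b$ to $\cC_j\setminus\bigcup_{i<j}\cC_i$. Let $w_j$ solve $Pw_j=b_j$ in $\Omega\times\R$, with $w_j=0$ on $\Gamma\times\R$ and for early times. By comparison, $|w_j|$ is bounded by the convolution of $|b_j|$ with the Gauss kernel. Hence
\begin{equation}
\av{w_j}{3\cC_j}+\sup_{3\cC_j\setminus\frac32\cC_j}|w_j|\le C\rho_j^2\av{b}{\cC_j}.\label{wj}
\end{equation}
Let $\zeta_j$ be a rescaled cut-off function, equal to one on $2\cC_j$ and supported in $\frac52\cC_j$. Then
\[
P(\zeta_jw_j)=b_j+\tilde b_j,\qquad \tilde b_j=w_jP\zeta_j-2\nabla\zeta_j\cdot\nabla w_j.
\]
Since $Pw_j=0$ outside $\cC_j$, Caccioppoli's inequality and (\ref{wj}) give $\|\tilde b_j\|_{L^2}^2\le C|\cC_j|\av{b}{\cC_j}^2$. So $\tilde b=\sum\tilde b_j$ satisfies
\[
\|\tilde b/(m\mu^2e^W)\|_{L^2}\le C\|b\|_*.
\]

Let $\mathcal V$ be the closure in $L^2(\Omega\times I)\times L^2(\omega_0\times I)$ of the set of pairs $(-e^W(q_t+\Delta q),\mu^2e^Wq)$, with $q$ as in (W2). By (W2), the map that sends such a pair to $\iint\tilde bq$ extends to a linear form on $\mathcal V$ of norm at most $C\|b\|_*$. Let $(z_1,z_2)\in\mathcal V$ represent it. Then $z=e^Wz_1$ solves the Dirichlet problem for
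\[
Pz=\tilde b-\mu^2e^Wz_2\chi_{\omega_0}
\]
by transposition, and $\|e^{-W}z\|_{L^2}\le C\|b\|_*$. Multiplying by a cut-off in time and using $L^2$ maximal regularity, we see that $z\in W^{2,1}_{2,0}(\Omega\times I')$, with continuous dependence on $b$. We set $\mathcal Rb=\sum\zeta_jw_j-z$. The estimate in (\ref{lin}) follows from the bound on $z$, from (\ref{wj}) and from $m\le C$.

\emph{Step 3: a fixed point.} Put $\mathcal Tb=F[\mathcal Rb]+g$. The map $\mathcal R$ is compact into $L^2(J';H_0^1(\Omega))$, and $F$ is bounded. By Schauder's theorem, there is $b\in L^2(\Omega\times J')$ such that
\[
b=\frac{\mathcal Tb}{\max(1,\|\mathcal Tb\|_*)}.
\]
Let $w=\mathcal Rb$. Note that $\|b\|_*\le1$, and that $|Pw|\le|F[w]|+|g|$ outside $\omega_0$.

From now on we consider only those $j$ for which $\cC_j$ meets $(\Omega\setminus\omega_1)\times J$, since $\mathcal Tb$ vanishes on the other cylinders. For large $s$, $3\cC_j$ does not meet $\omega_0\times I$. As $G(\xi)\le|\xi|^2$, Lemma \ref{L2} applies in $\cC_j$ with
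\[
A_j=\av{w}{3\cC_j}+\rho_j^2\sup_{3\cC_j}|g|.
\]
The assumption on the support of $g$ gives $\sup_{3\cC_j}|g|\le Ce^{W_j}$. By (\ref{lin}),
\begin{equation}
\sum_j|\cC_j|e^{-2W_j}A_j^2\le C,\qquad\mbox{and so}\qquad A_j\le C\mu_j^{1+n/2}e^{W_j}.\label{Aj}
\end{equation}
Together with (\ref{loc}), this proves the inequality in (\ref{concl}). To obtain the equation, it remains to show that $\|\mathcal Tb\|_*\le1$.

\emph{Step 4: the nonlinear estimate.} We claim that
\begin{equation}
\rho_j^2\av{\mathcal Tb}{\cC_j}\le Cm_j\big(\ell^{1/2-\gamma}A_j+s^{-1}e^{W_j}\big).\label{claim}
\end{equation}
By (\ref{loc}), the terms $K(|w|+|\nabla w|)$ and $g$ contribute at most $C\rho_jA_j+C\rho_j^2e^{W_j}$. This has the required size, because $\rho_j\le\ell^{-1/2}m_j$ and $\gamma\le1$.

There remains $D_j=\rho_j^2\av{\psi(|w|)G(\nabla w)}{\cC_j}$. For $R\ge e$, we separate the sets $|\nabla w|\le R$ and $|\nabla w|>R$ and use (\ref{loc}) to get
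\begin{equation}
D_j\le C\min\big(\rho_j^2R^2,\ \rho_jRA_j\big)+C(\log R)^{-\gamma}A_j.\label{split}
\end{equation}
There are three cases.
\begin{itemize}
\item If $\sigma_j\ge\ell$, take $R=e^{\sigma_j/2}$. Then $D_j\le C\rho_j^2e^{W_j}+C\sigma_j^{-\gamma}A_j$, while
$m_j\ge h''(\sigma_j)^{1/2}\ge c\,\ell^{\gamma-1/2}\sigma_j^{-\gamma}$.
\item If $|\sigma_j|<\ell$, take $R=\mu_j^{1/2}$. Then $D_j\le C(s^{-1/2}+\ell^{-\gamma})A_j\le C\ell^{-\gamma}A_j$, while $m_j\ge c\,\ell^{-1/2}$.
\item If $\sigma_j\le-\ell$, we use the quadratic bound in (\ref{loc}) instead of (\ref{split}). By (\ref{Aj}) and $m_j\mu_j\ge1$,
\[
D_j\le CA_j^2\le C\mu_j^{2+n/2}e^{\sigma_j}\,m_jA_j.
\]
The factor $\mu_j^{2+n/2}e^{\sigma_j}$ is at most $s^{n+4}e^{-\ell}=1/s$ if $\mu_j\le s^2$. Otherwise, by (W1), it is at most $\mu_j^{2+n/2}e^{-\mu_j/2}\le1/s$.
\end{itemize}
In each case (\ref{claim}) follows. By (\ref{claim}) and (\ref{Aj}),
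\[
\|\mathcal Tb\|_*\le C(\ell^{1/2-\gamma}+s^{-1}),
\]
which is less than one for large $s$ because $\gamma>1/2$.
\end{proof}

By a \emph{trajectory} we mean a solution $\bar y\in W^{2,1}_{2,0}$ of $P\bar y=f[\bar y]$ in $\Omega\times(t_1,T)$, for some $t_1<T$, with $\bar y$ and $\nabla\bar y$ bounded. We can now prove the main result.

\begin{theorem}\label{T1}
Assume {\bf (G)}, and let $T>0$ and $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$. For every trajectory $\bar y$, there are $u\in L^\infty(\omega\times(0,T))$ and a solution $y$ of (\ref{E1}) with $y(\cdot,T)=\bar y(\cdot,T)$. Moreover, (\ref{E1}) is approximately controllable at time $T$. It is null controllable at time $T$ if $f(\cdot,\cdot,0,0)=0$.
\end{theorem}

\begin{proof}
Take $\omega_0\Subset\omega_1\Subset\omega$ and $I=J=(t_0,T)$, with $\max(0,t_1,T-1)<t_0<T$. Let $\hat y$ be the uncontrolled solution with $\hat y(\cdot,0)=y_0$ given by Lemma \ref{L1}(b). Choose a smooth function $\vartheta(t)$ equal to one near $t_0$ and to zero near $T$. In $\Omega\times I$, put
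\[
Y=\vartheta\hat y+(1-\vartheta)\bar y,\qquad g=f[Y]-PY.
\]
The functions $Y$, $\nabla Y$ and $g$ are bounded, and $g$ vanishes for $t$ near $t_0$ and $T$. We can therefore fix $B$ in Lemma \ref{L3} so that $\sigma\ge0$ on the support of $g$ for all $s$.

Let $F$ be given by (\ref{shift}). Let $F_N$ be its truncation at the levels $\pm N$, multiplied by the characteristic function of $(\Omega\setminus\omega_1)\times[t_0+1/N,T-1/N]$. We apply Proposition \ref{P1} to $F_N$ and $g\chi_{\Omega\setminus\omega_1}$, with the same $s$ for all $N$, and obtain functions $w_N$.

The function $\mu^{1+n/2}e^W$ is bounded, and tends to zero uniformly as $t\to t_0$ and as $t\to T$. Hence $w_N$, extended by zero for $t\notin I$, is a weak solution of $Pw_N=F_N[w_N]+g$ in $(\Omega\setminus\overline\omega_1)\times\R$, and it is bounded there independently of $N$. Take a ball $\omega_2$ with $\omega_1\Subset\omega_2\Subset\omega$. By Lemma \ref{L1}(a), $w_N$ is bounded in $W^{2,1}_{n+3}((\Omega\setminus\overline\omega_2)\times I)$. Along a subsequence, $w_N$ and $\nabla w_N$ converge uniformly on this set. The limit satisfies there
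\[
Pw=F[w]+g,\qquad w(\cdot,t_0)=w(\cdot,T)=0.
\]
In other words, $Y+w$ solves the uncontrolled equation outside $\omega_2$.

Let $\zeta\in C_c^\infty(\omega)$ be equal to one near $\overline\omega_2$. Define $y=\hat y$ for $t\le t_0$, and $y=Y+(1-\zeta)w$ for $t\in I$. Then $y\in W^{2,1}_{2,0}(Q_T)\cap L^\infty(Q_T)$ and $y(\cdot,T)=\bar y(\cdot,T)$. The function $u=Py-f[y]$ vanishes outside $\omega\times I$. It is bounded, because $Y,\nabla Y,PY,w,\nabla w$ and $Pw$ are bounded. This proves the first assertion, and the choice $\bar y=0$ gives null controllability.

Finally, let $y_d\in C_c^\infty(\Omega)$, and let $\bar y$ be the solution from Lemma \ref{L1}(b) that starts from $y_d$ at time $T-2\tau$. It is a trajectory on $(T-\tau,T)$, and
\begin{equation}
\|\bar y(\cdot,T)-y_d\|_{L^2(\Omega)}\le\sqrt{2\tau}\,\|\bar y_t\|_{L^2}\le C\sqrt\tau.\label{near}
\end{equation}
Since $\tau$ is arbitrarily small, approximate controllability follows.
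\end{proof}

The basic example is a locally Lipschitz $f$ such that
\begin{equation}
|f|\le C(1+|r|)^{-k}|\xi|^p,\qquad 1<p<2,\quad k>p-1.\label{pk}
\end{equation}
To check {\bf (G)}, choose $d\ge1$ with $1/k<d<1/(p-1)$. The inequality $X\le1+X^d$ gives
\[
(1+|r|)^{-k}|\xi|^p\le|\xi|+(1+|r|)^{-kd}|\xi|^{1+(p-1)d},
\]
where $kd>1$ and $1+(p-1)d<2$. Anisotropic terms with rough coefficients are allowed as well. One example is $a(x,t)e^{-y^2}y_{x_1}^2/\log(e+|\nabla y|)$, with any $a\in L^\infty$.

\section{Lack of controllability}

We now show that the powers of $|\nabla y|$ and of $|y|$ allowed by {\bf (G)} are optimal. In this section $f$ is any Carath\'eodory function, and $\Omega\setminus\overline\omega\ne\emptyset$. The bounds hold for every control and every solution.

\begin{theorem}\label{T2}
(i) Assume that, for some $r_1<r_2$, $\delta>1$ and $c,K>0$,
\begin{equation}
f(x,t,r,\xi)\ge c|\xi|^2\log^\delta(e+|\xi|)-K\qquad\mbox{for }r_1\le r\le r_2.\label{sup}
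\end{equation}
Then there are $y_0\in C_c^\infty(\Omega)$ and $T_0,\epsilon>0$ such that $\|(y(\cdot,T)-r_1)^+\|_{L^2(\Omega)}\ge\epsilon$ whenever $T\le T_0$. At these times (\ref{E1}) is not approximately controllable, and it is not null controllable if $r_1\ge0$.

(ii) Assume either that (\ref{sup}) holds and $f\ge-K$ for $r\ge r_2$, or that
\begin{equation}
f(x,t,r,\xi)\ge c(1+|r|)^{-k}|\xi|^p-K\quad\mbox{for all }r,\qquad 0\le k<p-1.\label{slow}
\end{equation}
Then there are $y_1\in C_c^\infty(\Omega)$ and $C$ such that, for all $T>0$ and $M\ge1$, the solutions with $y_0=My_1$ satisfy
\begin{equation}
\|y(\cdot,T)\|_{L^2(\Omega)}\ge C^{-1}e^{-CT}M-Ce^{CT}.\label{lower}
\end{equation}
Hence there is no time at which (\ref{E1}) is approximately or null controllable.
\end{theorem}

\begin{proof}
Take a ball $B_0=B(x_0,\rho)\Subset\Omega\setminus\overline\omega$, and $0\le y_1\in C_c^\infty(\Omega)$ equal to one on $B_0$. Let $\zeta=((\rho^2-|x-x_0|^2)^+)^N$ with $N\ge3$. Then $\Delta\zeta\ge-\Lambda\zeta$ for some $\Lambda>0$, and $|\nabla\zeta|\le C\zeta^{1-1/N}$. For $\theta\in C^2(\R)$, the function $\theta'(y)\zeta$ is bounded and lies in $H^1(Q_T)$, so by mollification it is an admissible test function. The control drops out, and we get
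\begin{equation}
\frac d{dt}\int_\Omega\theta(y)\zeta=\int_\Omega\theta'(y)\big(f[y]\zeta-\nabla y\cdot\nabla\zeta\big)-\int_\Omega\theta''(y)|\nabla y|^2\zeta.\label{test}
\end{equation}

(i) Choose $j\ge1$ such that $\nu=(1+1/j)/\delta<1$. On $(r_1,r_2)$, put $E(r)=((r-r_1)(r_2-r))^{-j}$, so that $|E'|\le CE^{1+1/j}$. Define $\theta$ by $\theta(r_1)=0$, with $\theta'=e^{-E}$ on $(r_1,r_2)$ and $\theta'=0$ elsewhere. We claim that
\begin{equation}
\theta'(r)f(x,t,r,\xi)-\theta''(r)|\xi|^2\ge-C.\label{pt}
\end{equation}
Only $r\in(r_1,r_2)$ needs checking. There, by (\ref{sup}), the left-hand side is at least
\[
e^{-E}|\xi|^2\big(c\log^\delta(e+|\xi|)-CE^{1+1/j}\big)-K.
\]
The bracket is negative only if $|\xi|\le\exp(CE^\nu)$. In that case the first term is at least $-CE^{1+1/j}\exp(CE^\nu-E)$, which is bounded below since $\nu<1$.

Put $\Theta(t)=\int_\Omega\theta(y)\zeta$. Since $\theta\ge0$, we have $-\int\theta'(y)\nabla y\cdot\nabla\zeta=\int\theta(y)\Delta\zeta\ge-\Lambda\Theta$. So (\ref{test}) and (\ref{pt}) give $\Theta'\ge-\Lambda\Theta-C$, and
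\begin{equation}
\Theta(T)\ge e^{-\Lambda T}\Theta(0)-CT.\label{Th}
\end{equation}
For $y_0=r_2y_1$ we have $\Theta(0)>0$. Since $\theta(r)\le(r-r_1)^+$, the lower bound in (i) follows. In particular, the constant target $r_1$ cannot be approached.

(ii) In the first case, we modify $\theta$ by keeping $\theta'$ constant to the right of the midpoint of $(r_1,r_2)$, where $\theta''=0$. Then (\ref{pt}) and (\ref{Th}) still hold. Now $\theta(M)\ge cM-C$ and $\theta(r)\le(r-r_1)^+$, which gives (\ref{lower}).

Under (\ref{slow}), put $\kappa=k/(p-1)<1$ and $p'=p/(p-1)$, and take $N$ so large that $1-p'/N\ge\kappa$. In $B_0$, Young's inequality gives
\[
f[y]\zeta-\nabla y\cdot\nabla\zeta\ge-C(1+|y|)^\kappa|\nabla\zeta|^{p'}\zeta^{1-p'}-K\zeta\ge-C(1+|y|\zeta).
\]
We first use (\ref{test}) with convex approximations of $r^-=\max(-r,0)$ that vanish for $r\ge0$. This shows that $\Theta_-=\int y^-\zeta$ satisfies $\Theta_-'\le C(1+\Theta_-)$. As $\Theta_-(0)=0$, we get $\Theta_-\le e^{Ct}$. Next we take $\theta(r)=r$. Then $\Theta=\int y\zeta$ satisfies $\Theta'\ge-C(1+\Theta+2\Theta_-)$, and (\ref{lower}) follows by integration.
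\end{proof}

The threshold $\delta>1$ in (\ref{sup}) is the one at which the classical Bernstein-Nagumo condition fails. By (\ref{lower}), steering $My_1$ to zero takes a time at least of order $\log M$. For $f=|\nabla y|^p$, the existence of such a waiting time is due to \cite{PZ}.

\begin{corollary}\label{C1}
Let $\Omega\setminus\overline\omega\ne\emptyset$ and $p>1$.

(a) Let $f=\phi(y)|\nabla y|^p$, where $\phi\not\equiv0$ is locally Lipschitz and $|\phi(r)|\le C(1+|r|)^{-k}$ with $k>1$. Then (\ref{E1}) is approximately controllable at every time if and only if $p\le2$. The same is true of null controllability if $r\phi(r)>0$ for some $r$.

(b) For (\ref{model}), both properties hold at every time if $p\le2$ and $k>p-1$. Both fail at every time if $p>2$ or $k<p-1$.
\end{corollary}

\begin{proof}
For $p<2$, the positive statements follow from Theorem \ref{T1} and (\ref{pk}). For $p=2$, the coefficient is integrable, so (\ref{H}) holds and \cite[Theorem 1]{F} applies. The negative statements in (a) follow from Theorem \ref{T2}(i), applied to $y$ or to $-y$. Those in (b) follow from Theorem \ref{T2}(ii).
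\end{proof}

\begin{remark}
The two theorems also measure the stability of the result of \cite{F}, with no decay required of $\phi$. Let $\phi$ satisfy (\ref{H}), and let $f=\phi(y)|\nabla y|^2+f_1$. Suppose that $f_1$ satisfies {\bf (G)}, and that it vanishes for large $|r|$ and at $(r,\xi)=(0,0)$. The function $\varphi(r)=\int_0^r\exp(\int_0^v\phi)\,dv$ is a $C^2$ diffeomorphism of $\R$. The equation for $z=\varphi(y)$ has control $\varphi'(y)u$ and nonlinearity $\varphi'(y)f_1(x,t,y,\nabla z/\varphi'(y))$, which satisfies {\bf (G)}. So both controllability properties persist at every time.

In contrast, let $f_1=\epsilon\phi_1(y)|\nabla y|^2\log^\delta(e+|\nabla y|)$, with $\delta>1$ and $0\le\phi_1\in C_c^\infty(0,\infty)$ not identically zero. By Theorem \ref{T2}(i), both properties fail in small time for every $\epsilon>0$.
\end{remark}

\begin{remark}
We do not decide the borderline $k=p-1$ in (\ref{model}). Nor do we decide the case of general terms of size $\psi(|y|)|\nabla y|^2\log^\delta(e+|\nabla y|)$ with $-1/2\le\delta\le1$. Note also that neither of the conditions {\bf (G)} and (\ref{E2}) contains the other.
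\end{remark}

\section{Initial control}

Proposition \ref{P1} also applies, with a weight that depends only on time, to the problem
\begin{equation}
\left\{
\begin{array}{rcll}
y_t-\Delta y&=&f(x,t,y,\nabla y)&\mbox{in } Q_T,\\
y&=&0&\mbox{on }\Sigma_T,\\
y(\cdot,0)&=&u&\mbox{in }\Omega.
\end{array}\right.\label{E5}
\end{equation}
The density of its final states was proved in \cite{FPZ} for globally Lipschitz $f(y)$, and in \cite{F} for $f=\phi(y)|\nabla y|^2$ under (\ref{H}).

\begin{theorem}\label{T3}
Assume {\bf (G)}. For all $T>0$, $y_d\in L^2(\Omega)$ and $\epsilon>0$, there are $u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and a solution $y$ of (\ref{E5}) such that $\|y(\cdot,T)-y_d\|_{L^2(\Omega)}<\epsilon$.
\end{theorem}

\begin{proof}
We may assume that $y_d\in C_c^\infty(\Omega)$. Fix $\tau<T/2$ and $\bar y$ as in (\ref{near}), so that $\|\bar y(\cdot,T)-y_d\|_{L^2(\Omega)}<\epsilon/2$. Take $\omega_0=\omega_1=\emptyset$, $I=(-2,T+2)$, $J=[-1,T+1]$ and
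\[
\mu(t)=s^{2-(t+2)/(T+4)},\qquad\sigma(t)=\int_t^{T-\tau}\mu(t')^2\,dt'.
\]
Then $s\le\mu\le s^2$, and (W1) holds for large $s$. The identity (\ref{id}) reduces to $2(L_1v,L_2v)=\iint W_{tt}v^2$, where
\[
W_{tt}=h''\mu^4+\frac{2\log s}{T+4}\,h'\mu^2\ge cm^2\mu^4.
\]
So (W2) holds as well.

Let $Y=\vartheta(t)\bar y$, where $\vartheta$ is smooth, equal to zero for $t\le T-3\tau/2$ and to one for $t\ge T-\tau$. The function $g=(f[Y]-PY)\chi_J$ is bounded, and it vanishes where $\sigma<0$. Let $F_N$ be the truncation of (\ref{shift}) at the levels $\pm N$, multiplied by $\chi_J(t)$. For each large $s$, Proposition \ref{P1} gives functions $w_N$ that are bounded in $\Omega\times J$ independently of $N$. By Lemma \ref{L1}(a), a subsequence converges uniformly on $\overline{Q_T}$, together with its gradients, to a solution $w$ of $Pw=F[w]+g$.

Thus $y=Y+w$ solves (\ref{E5}) with $u=w(\cdot,0)\in C^1(\overline\Omega)\cap H_0^1(\Omega)$. Since $W(T)\le\sigma(T)\le-\tau s^2$, the bound in (\ref{concl}) gives
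\[
|y(x,T)-\bar y(x,T)|\le Cs^{n+2}e^{-\tau s^2}.
\]
The theorem follows by taking $s$ large.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} H. Amann, M.G. Crandall, On some existence theorems for semi-linear elliptic equations, Indiana Univ. Math. J. 27 (1978) 779--790.

\bibitem{BMP} L. Boccardo, F. Murat, J.-P. Puel, Existence de solutions faibles pour des \'equations elliptiques quasi-lin\'eaires \`a croissance quadratique, in: Coll\`ege de France Seminar, vol. IV, Pitman, 1983.

\bibitem{CEM} S.-E. Chorfi, F. Et-Tahri, L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

\bibitem{DFGZ} A. Doubova, E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, E. Zuazua, On the controllability of parabolic systems with a nonlinear term involving the state and the gradient, SIAM J. Control Optim. 41 (2002) 798--819.

\bibitem{ELM} S. Ervedoza, J. Lemoine, A. M\"unch, Exact controllability of semilinear heat equations through a constructive approach, Evol. Equ. Control Theory 12 (2023).

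\bibitem{FPZ} C. Fabre, J.-P. Puel, E. Zuazua, On the density of the range of the semigroup for semilinear heat equations, in: IMA Vol. Math. Appl. 70, Springer, 1995.

\bibitem{F} L.A. Fern\'andez, Controllability properties for some semilinear parabolic PDE with a quadratic gradient term, arXiv:1202.0785.

\bibitem{FZ} L.A. Fern\'andez, E. Zuazua, Approximate controllability for the semilinear heat equation involving gradient terms, J. Optim. Theory Appl. 101 (1999) 307--328.

\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{IY} O.Yu. Imanuvilov, M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, Publ. Res. Inst. Math. Sci. 39 (2003) 227--274.

\bibitem{KT} H. Koch, D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, Comm. Partial Differential Equations 34 (2009) 305--366.

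\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov, N.N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, Amer. Math. Soc., 1968.

\bibitem{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier, arXiv:2612.28706.

\bibitem{Li} G.M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.

\bibitem{PZ} A. Porretta, E. Zuazua, Null controllability of viscous Hamilton-Jacobi equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 29 (2012) 301--333.
\end{thebibliography}

\end{document}
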